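\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\let\phi\varphi
\let\tilde\widetilde

\begin{document}
\title{R\'enyi Entropy Power and\\ a Pointwise Convolution Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the R\'enyi entropy power inequality of Dembo, Cover and Thomas, the entropic form of the sharp Young inequality and of its reverse. The proof covers any number of independent vectors in any dimension, with orders all in $(1,\infty)$ or all in $(0,1)$, and it settles the case of equality. The densities need only have finite R\'enyi entropies of the orders involved. On the line, one application of H\"older's inequality compares the $r$th power of a convolution, point by point, with a function whose integral is known. The substitution behind this comparison comes from Barthe's transportation proof, but no dual function, smoothing of the densities or multidimensional transport is needed.
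\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $f$. For $0<r<\infty$, $r\ne1$, write $r'=r/(r-1)$ and $\|f\|_r=(\int f^r)^{1/r}$. The R\'enyi entropy of order $r$ is
\begin{equation}\label{def}
h_r(X)=-r'\log\|f\|_r .
\end{equation}
It is finite exactly when $f\in L^r$, and $r'$ has the sign of $r-1$.

Dembo, Cover and Thomas~\cite{DCT} expressed the sharp Young convolution inequality and its reverse as a single inequality between R\'enyi entropies of different orders. Its limit as the orders tend to $1$ is Shannon's entropy power inequality. The R\'enyi entropy power inequalities (REPIs) of~\cite{BC,RS,BM} also follow from it, and Rioul~\cite{Rioul18,Rioul19} made it the basis of a common derivation of these and further REPIs.

The sharp convolution inequalities are due to Beckner~\cite{Beckner} and to Brascamp and Lieb~\cite{BL}. There are later proofs by heat flow~\cite{CLL,BB} and, for orders $>1$, by subadditivity of entropy~\cite{CL}. The shortest proof known to us is Barthe's~\cite{Barthe}. It reduces the problem to continuous positive functions on the line, dualizes the $L^r$ norm, and makes a nonlinear change of variables in the plane. A substitution of exponents gives the reverse inequality. The equality case is treated on the line, first for continuous positive functions, and then in general by a lemma of Ball on convolutions of extremizers and a Fourier transform. Rioul's proof~\cite{Rioul18,Rioul19} works in $\R^n$ with relative and conditional R\'enyi entropies and with Knothe or Brenier maps. These maps are taken to be diffeomorphisms, which requires some regularity of the densities.

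In this paper we prove the full statement~\cite[Thm~1]{Rioul19} with less. We factor the integrand of the convolution and apply H\"older's inequality to it, as in the textbook proof of Young's inequality without the best constant. With the right factors this gives a \emph{pointwise} bound, whose integral is the sharp inequality in both ranges of orders. The only maps involved go from a density on the line \emph{to} the normal density. They are always locally absolutely continuous, so the bound holds for arbitrary densities and the equality case can be read from it directly. Equality in $\R^n$ then follows by projecting onto lines.

The ingredients of the factorization are Barthe's: matching distribution functions (a device he traces to~\cite{HM}), rotating a normal pair, and the arithmetic-geometric mean inequality. For $r<1$ and continuous positive functions, our computation is what his Lemma~1 becomes when its first pair of functions is Gaussian. Our contribution is to see that this one computation also proves the case $r>1$, and that it makes the duality, the approximation, Ball's lemma and the transport in $\R^n$ unnecessary. The inductions on the dimension and on the number of variables are standard~\cite{Beckner,Rioul18}.

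\section{The Inequality of Dembo, Cover and Thomas}

Let $X^*\sim\mathcal N(0,\mathbf I)$ in $\R^n$.

\begin{Theorem}\label{main}
Let $m\ge2$, and let $r,r_1,\ldots,r_m$ lie all in $(1,\infty)$ or all in $(0,1)$, with $\sum_i1/r_i'=1/r'$. Put $\lambda_i=r'/r_i'$. If $X_1,\ldots,X_m$ are independent in $\R^n$ and $X_i$ has a density in $L^{r_i}$, then
\begin{multline}\label{dct}
h_r\Bigl(\sum_{i=1}^m\sqrt{\lambda_i}\,X_i\Bigr)-\sum_{i=1}^m\lambda_ih_{r_i}(X_i)\\
\ge h_r(X^*)-\sum_{i=1}^m\lambda_ih_{r_i}(X^*).
\end{multline}
The two sides are equal exactly when the $X_i$ are Gaussian with a common covariance matrix.
\end{Theorem}

For zero-mean vectors, the last condition says that the $X_i$ are i.i.d.\ Gaussian. The right side of~\eqref{dct} equals $\frac n2r'\bigl(\frac{\log r}{r}-\sum_i\frac{\log r_i}{r_i}\bigr)$. For $r<1$ the left side may be $+\infty$.

We shall work with two functions at a time. Let $p,q,r$ lie all in $(1,\infty)$ or all in $(0,1)$, with $1/p'+1/q'=1/r'$. Put $a=\sqrt{r'/p'}$ and $b=\sqrt{r'/q'}$. Then $a^2+b^2=1$ and
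\begin{equation}\label{exponents}
\frac1p=\frac1r+\frac{b^2}{r'},\qquad \frac1q=\frac1r+\frac{a^2}{r'} .
\end{equation}
For nonnegative Borel functions $f,g$ on $\R^n$, define
\[
(f\star g)(s)=\int_{\R^n}f(as+bt)\,g(bs-at)\d t .
\]
The change of variables
\begin{equation}\label{lines}
x=as+bt,\qquad y=bs-at
\end{equation}
is orthogonal and gives $s=ax+by$. So if $f,g$ are the densities of independent $X,Y$, then $f\star g$ is the density of $aX+bY$.

Let $\phi$ be the standard normal density on $\R$, and let $C=\|\phi\|_r/(\|\phi\|_p\|\phi\|_q)$. Throughout, \emph{the sign $\lessgtr$ means $\le$ if $r>1$ and $\ge$ if $r<1$.}

\begin{Proposition}\label{young}
For nonnegative $f\in L^p(\R^n)$ and $g\in L^q(\R^n)$,
\begin{equation}\label{youngineq}
\|f\star g\|_r\lessgtr C^n\|f\|_p\|g\|_q .
\end{equation}
If equality holds and both norms on the right are nonzero, then $f$ and $g$ are a.e.\ multiples of Gaussian densities with the same covariance matrix.
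\end{Proposition}

Both statements are proved in Section~\ref{proofsec}, from the bound of the next section.

\section{A Pointwise Bound on the Line}

In this section $n=1$. We use the ordinary substitution rule: if $w$ is nondecreasing and locally absolutely continuous on an interval $L$, and $\psi\ge0$ is Borel, then
\begin{equation}\label{subst}
\int_L\psi(w(t))\,w'(t)\d t=\int_{w(L)}\psi .
\end{equation}

\begin{Lemma}[Normal Score]\label{score}
Let $f\ge0$ satisfy $\|f\|_p=\|\phi\|_p$. There are an open interval $I$, outside which $f=0$ a.e., and a nondecreasing, locally absolutely continuous map $u$ of $I$ onto $\R$, such that
\begin{equation}\label{scoreeq}
f=\phi(u)\,(u')^{1/p}\quad\text{a.e.\ on }I.
\end{equation}
\end{Lemma}

\begin{proof}
On $I=\{x:0<\int_{-\infty}^xf^p<\int_\R f^p\}$, define $u$ by
\[
\int_{-\infty}^{u(x)}\phi^p=\int_{-\infty}^xf^p .
\]
Thus $u$ is a smooth increasing function of the absolutely continuous right side, and it takes every real value. Differentiation gives $\phi(u)^pu'=f^p$ a.e.
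\end{proof}

Gaps in the support of $f$ do no harm, since $u$ is simply constant across them.

\begin{Lemma}[Pointwise Bound]\label{pointwise}
Let $f,g\ge0$ satisfy $\|f\|_p=\|\phi\|_p$ and $\|g\|_q=\|\phi\|_q$, and let $\theta=f\star g$. There is a function $\rho\ge0$ with $\int\rho=\int\phi^r$ such that
\[
\theta(s)^r\lessgtr\rho(s)\qquad\text{for every }s\in\R.
\]
\end{Lemma}

\begin{proof}
Let $u:I\to\R$ and $v:J\to\R$ be the maps of Lemma~\ref{score} for $(f,p)$ and $(g,q)$. On $I\times J$, put
\[
A=a\,u(x)+b\,v(y),\qquad B=b\,u(x)-a\,v(y),
\]
and
\begin{align*}
\mu&=\phi(A)^r\phi(B)\,u'(x)\,v'(y),\\
\nu&=\phi(B)\,u'(x)^{b^2}v'(y)^{a^2}.
\end{align*}
Since $A^2+B^2=u^2+v^2$, we have $\phi(u)\phi(v)=\phi(A)\phi(B)$. Hence~\eqref{scoreeq} and~\eqref{exponents} give the factorization
\begin{equation}\label{factor}
f(x)g(y)=\mu^{1/r}\,\nu^{1/r'}
\end{equation}
where $u'(x)v'(y)>0$. Elsewhere $f(x)g(y)$, $\mu$ and $\nu$ all vanish. (We ignore a null set of $x$'s and one of $y$'s. They are negligible on every line~\eqref{lines}, because $a,b\neq0$.)

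Fix $s$, let $(x,y)$ move along the line~\eqref{lines}, and let $L_s$ be the open interval of those $t$ for which $(x,y)\in I\times J$. Set
\[
\rho(s)=\int_{L_s}\mu\d t,\qquad \kappa(s)=\int_{L_s}\nu\d t .
\]
If $\theta(s)=0$, then $\rho(s)=0$. Otherwise $\kappa(s)>0$, and H\"older's inequality gives
\begin{equation}\label{holder}
\theta(s)^r\lessgtr\rho(s)\,\kappa(s)^{r-1}.
\end{equation}
For $r>1$ it is applied to~\eqref{factor} as written. For $r<1$ it is applied to the same identity in the form $\mu=(f(x)g(y))^r\nu^{1-r}$.

Along the line, $B$ is nondecreasing and locally absolutely continuous, with $\partial_tB=b^2u'(x)+a^2v'(y)$. By the arithmetic-geometric mean inequality and~\eqref{subst},
\begin{equation}\label{kappa}
\kappa(s)\le\int_{L_s}\phi(B)\,\partial_tB\d t=\int_{B(L_s)}\phi\le1 .
\end{equation}
So~\eqref{holder} yields $\theta(s)^r\lessgtr\rho(s)$. Finally, substituting $\xi=u(x)$ and $\eta=v(y)$, one variable at a time, we get
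\begin{align*}
\int\rho&=\iint_{I\times J}\mu\d x\d y\\
&=\iint_{\R^2}\phi(a\xi+b\eta)^r\phi(b\xi-a\eta)\d\xi\d\eta=\int\phi^r ,
\end{align*}
the last step being an orthogonal change of variables.
\end{proof}

The textbook proof of Young's inequality uses~\eqref{factor} with $\mu=f(x)^pg(y)^q$, a product measure. Up to normalization, our $\mu$ has the same two marginals but joins them by a Gaussian copula. This change is what produces the best constant.

\section{A Proof of Theorem~\ref{main}}\label{proofsec}

We first prove Proposition~\ref{young}. By homogeneity we may assume $\|f\|_p=\|\phi\|_p$ and $\|g\|_q=\|\phi\|_q$ when $n=1$. Integrating Lemma~\ref{pointwise} gives $\|\theta\|_r\lessgtr\|\phi\|_r$, which is~\eqref{youngineq} on the line.

\medskip
\noindent\emph{(i) Equality on the line.}
Suppose that $\int\theta^r=\int\rho$. Then $\theta^r=\rho<\infty$ a.e., so~\eqref{holder} and~\eqref{kappa} force $\kappa(s)=1$ for almost every $s$ with $\theta(s)>0$. There is an open interval $E$ on which $\theta>0$. Indeed, $\theta\ge f_0\star g_0$ for nonzero square-integrable functions $0\le f_0\le f$ and $0\le g_0\le g$, and $f_0\star g_0$ is continuous and not identically zero.

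For almost every $s\in E$, both inequalities in~\eqref{kappa} are therefore equalities. The first of them shows that $u'(x)=v'(y)$ a.e.\ on the open convex set
\[
\Omega=\{(x,y)\in I\times J: ax+by\in E\}.
\]
A function of $x$ and a function of $y$ that agree a.e.\ on a rectangle are a.e.\ equal to one constant there. As $\Omega$ is connected, there is a single constant $c$ such that $u'=c$ and $v'=c$ a.e.\ on the respective projections of $\Omega$.

Now fix $s\in E$ with $\kappa(s)=1$. On $L_s$, the function $B$ is affine with slope $c$. The second equality in~\eqref{kappa} says that $B(L_s)=\R$, so $c>0$ and $L_s=\R$. Thus both projections of $\Omega$ are all of $\R$, and $u,v$ are affine with slope $c$. By~\eqref{scoreeq}, $f$ and $g$ are multiples of normal densities with the same variance $1/c^2$.

\medskip
\noindent\emph{(ii) Higher dimensions.}
We use induction on $n$ and Minkowski's integral inequality: for measurable $k\ge0$,
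\[
\Bigl\|\int k(t,\cdot)\d t\Bigr\|_r\lessgtr\int\|k(t,\cdot)\|_r\d t .
\]
(The case $r<1$ is the usual inequality with exponent $1/r$, applied to $k^r$.) Single out the first coordinate, and put $F(x_1)=\|f(x_1,\cdot)\|_p$ and $G(y_1)=\|g(y_1,\cdot)\|_q$. Since
\[
(f\star g)(s_1,\cdot)=\int_\R f(as_1+bt,\cdot)\star g(bs_1-at,\cdot)\d t,
\]
Minkowski's inequality and~\eqref{youngineq} in dimension $n-1$ give $\|(f\star g)(s_1,\cdot)\|_r\lessgtr C^{n-1}(F\star G)(s_1)$. Hence
\[
\|f\star g\|_r\lessgtr C^{n-1}\|F\star G\|_r\lessgtr C^n\|F\|_p\|G\|_q ,
\]
which is~\eqref{youngineq} because $\|F\|_p=\|f\|_p$ and $\|G\|_q=\|g\|_q$.

Suppose that equality holds. Then it also holds for $F,G$ on the line. Let $X_p$ and $Y_q$ be the escort vectors, with densities proportional to $f^p$ and $g^q$. Their first coordinates have densities proportional to $F^p$ and $G^q$. By~(i), these coordinates are normal, with variances $\sigma^2/p$ and $\sigma^2/q$ for some $\sigma>0$. An orthogonal change of coordinates applied to both $f$ and $g$ preserves equality in~\eqref{youngineq}, so the same is true of the projections of $X_p$ and $Y_q$ onto any direction. Therefore $X_p$ and $Y_q$ are Gaussian vectors, with covariance matrices $\mathbf K/p$ and $\mathbf K/q$ for some $\mathbf K$. Taking $p$th and $q$th roots of their densities shows that $f$ and $g$ are multiples of Gaussian densities with covariance $\mathbf K$. This proves Proposition~\ref{young}.

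\medskip
\noindent\emph{(iii) Entropies and several variables.}
Write $\tilde h_r(X)=h_r(X)-h_r(X^*)$ and $S=\sum_i\sqrt{\lambda_i}X_i$. Since $\sum_i\lambda_i=1$, inequality~\eqref{dct} is the assertion $\tilde h_r(S)\ge\sum_i\lambda_i\tilde h_{r_i}(X_i)$, with weights forming a probability distribution. If all the $X_i$ are Gaussian with covariance $\mathbf K$, then so is $S$. Every $\tilde h$ then equals $\frac12\log\det\mathbf K$, and equality holds.

Apply $-r'\log$ to~\eqref{youngineq}. In both ranges of orders, \eqref{def} gives
\begin{equation}\label{two}
\tilde h_r(aX+bY)\ge a^2\,\tilde h_p(X)+b^2\,\tilde h_q(Y)
\end{equation}
for independent $X,Y$ with densities in $L^p$ and $L^q$. With the equality statement of Proposition~\ref{young}, this is the case $m=2$.

For $m>2$, put $a^2=1-\lambda_m$, $p'=r'/a^2$, $q=r_m$, $Y=X_m$ and $X=a^{-1}\sum_{i<m}\sqrt{\lambda_i}X_i$. Then $S=aX+bY$ and $\sum_{i<m}1/r_i'=1/p'$, and $p$ lies on the same side of $1$ as $r$. By induction on $m$,
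\begin{equation}\label{inner}
a^2\,\tilde h_p(X)\ge\sum_{i<m}\lambda_i\tilde h_{r_i}(X_i).
\end{equation}
If $h_p(X)$ is finite, \eqref{two} and~\eqref{inner} combine to give~\eqref{dct}. Equality in~\eqref{dct} requires equality in both. Then $X_1,\ldots,X_{m-1}$ are Gaussian with a common covariance $\mathbf K$, hence so is $X$, and hence so is $X_m$.

Otherwise $h_p(X)=+\infty$ by~\eqref{inner}, which can happen only for $p<1$. In that case we apply~\eqref{youngineq} to the density of $X$ restricted to a ball, and let the radius grow. This gives $h_r(S)=+\infty$, so~\eqref{dct} holds strictly. Theorem~\ref{main} is proved.\hfill\qedsymbol

\end{document}
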